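# Mining the Most Compressing Sequential Pattern Is NP-Hard to Approximate: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Lam, Mörchen, Fradkin and Calders score a sequential pattern by its compression benefit, the number of bits it saves under ideal codeword lengths and Elias-coded gaps. They show that the best benefit cannot be approximated within a constant factor. Their proof relies on the inapproximability of maximum edge biclique, which they take from a PCP-based result that assumes more than P ≠ NP. We give a short direct reduction from Independent Set whose analysis needs only Gibbs' inequality and counting. For the same encoding, with the alphabet again part of the input, it shows that deciding whether any pattern has positive benefit is NP-hard. Hence, unless P = NP, the benefit cannot be approximated in polynomial time within any factor. The same argument covers dictionaries with any number of patterns.

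## 1 Introduction

A sequence database usually contains far more frequent patterns than a user can inspect. The Minimum Description Length (MDL) principle selects among them by keeping the patterns that shorten the description of the data. Lam et al. [1] designed an encoding for this purpose, on which their SeqKrimp and GoKrimp heuristics are based. Their main theorem explains the need for heuristics: even the single most compressing pattern is inapproximable.

The proof in [1] compares the benefit of a pattern with the area of a tile in an itemset database, up to a constant factor. The hardness of approximation is then imported from the maximum edge biclique problem [2], and so from Khot's quasi-random probabilistically checkable proofs (PCPs) [3].

This machinery can be avoided because the benefit is a difference. A pattern gains some bits at each instance and pays once for its dictionary entry, so it has a break-even point. We build a database in which a pattern passes that point only if the sequences matching it form a large independent set of a given graph. The contributions are as follows:

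1. We prove the inapproximability theorem of [1] using no hardness result other than the NP-completeness of Independent Set.
2. The proof gives a stronger statement for the same problem. It excludes every approximation factor for the benefit, constant or not, and assumes only P ≠ NP.
3. The same two lemmas show that finding an optimal dictionary is NP-hard.

## 2 Related work

Three lines of work are relevant: MDL-based mining, hardness of bicliques, and direct reductions for string problems.

Krimp [5] mines itemsets by compression, while SQS [6] and GoKrimp [1] do so for sequences, with different encodings. Galbrun [7] surveys the area. The closest work to ours is Section 6 of [1], which has the only earlier proof of the theorem that we know. We borrow its idea of padding the database to control codeword lengths. In [1] the padding makes gap costs negligible, whereas we tune it so that codeword lengths and gap costs cancel.

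The biclique result used in [1] is due to Ambühl et al. [2]. It assumes that SAT has no randomized subexponential-time algorithms, which implies P ≠ NP. Manurangsi [8] obtains a larger hardness factor assuming the Small Set Expansion Hypothesis and NP ⊄ BPP. Our proof does not pass through bicliques.

Representing vertex covers and independent sets by common subsequences goes back to Maier [9] and to Jiang and Li [10]. Deriving inapproximability directly from an exact NP-complete problem is the classical gap technique [11]. Strong inapproximability results have recently been obtained for tokenisation [12, 13]. They concern the number of contiguous tokens, an objective with neither gap costs nor usage-dependent codewords.

## 3 Preliminaries

**3.1 Sequences and patterns.** A database $\mathfrak S$ is a list of sequences over an alphabet $\Sigma$, which is part of the input. All our sequences have timestamps $1,2,3,\dots$, so timestamps and positions coincide. A *pattern* is a word of length at least two. An *instance* of a pattern $P$ is an occurrence of $P$ as a subsequence of one sequence, which is then said to *match* $P$. The *gaps* of an instance are the differences between its consecutive positions. Logarithms are to base 2.

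**3.2 Two standard facts.** Independent Set asks whether a given graph has $t$ pairwise non-adjacent vertices. It is NP-complete [4].

For positive numbers $f(w)$ with sum $F$, put $H(f)=\sum_w f(w)\log (F/f(w))$. *Gibbs' inequality* states that

$$H(f)\le \sum_w f(w)\log\frac1{q(w)}\qquad\text{whenever all } q(w)>0 \text{ and } \sum_w q(w)\le 1. \tag{3.1}$$

It follows from $\ln x\le x-1$ with $x=Fq(w)/f(w)$. In particular, $H$ does not increase when entries of $f$ are lowered or deleted: apply (3.1) to the new entries, with $q$ given by the old relative frequencies.

## 4 Data Encoding Scheme

We recall the scheme of [1, Section 4].

**4.1 Dictionaries and usages.** A *dictionary* lists all symbols of $\Sigma$ and spells out some patterns. An *encoding* chooses pairwise disjoint instances of these patterns and replaces each by the codeword of its pattern and the codes of its gaps. Every remaining event is written as the codeword of its symbol.

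The *usage* $f(w)$ counts the appearances of the codeword of $w$ in the data and in the dictionary. With no patterns, a symbol $a$ has usage $f_0(a)$, which is one more than its number of occurrences in $\mathfrak S$. If $k_P$ instances of each pattern $P$ are replaced, then

$$f(P)=k_P+1,\qquad f(a)=f_0(a)-\sum_P (k_P-1)\,|P|_a, \tag{4.1}$$

where $|P|_a$ is the number of occurrences of $a$ in $P$. We write $F_0$ and $F$ for the total usages under $f_0$ and $f$.

**4.2 Description length.** The codeword of $w$ has the ideal length $\log(F/f(w))$. The Elias code of a gap $x$ has length $2\lfloor\log x\rfloor+1$. The description length, as in [1, Equation (4.2)], is

$$L=H(f)+\sum_{\text{gaps }x}\bigl(2\lfloor\log x\rfloor+1\bigr). \tag{4.2}$$

## 5 Problem Definition

The *benefit* of an encoding is $H(f_0)-L$. The benefit of a dictionary is that of its best encoding. The benefit of a pattern is that of the dictionary containing no other pattern.

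**Definition 1. (Most compressing pattern)** *Given $\mathfrak S$, find a pattern of maximum benefit. An $\alpha$-approximation is a polynomial-time algorithm that, whenever this maximum is positive, returns a pattern with at least $\alpha$ times the maximum benefit.*

**Definition 2. (Compressing Sequences Problem)** *Given $\mathfrak S$, find a dictionary and an encoding of minimum description length.*

## 6 Complexity Analysis

**Theorem 1.** *It is NP-hard to decide whether a database has a pattern of positive benefit. Unless P = NP, the most compressing pattern has no $\alpha$-approximation for any $\alpha>0$, even if $\alpha$ depends on the input.*

We reduce from Independent Set. Let $G$ be a graph with edges $u_1v_1,\dots,u_mv_m$, and let $t$ be the target. We may assume that $G$ has no isolated vertices, that $t\le 2m$, and that $m$ exceeds a sufficiently large absolute constant. Let $T$ be the least power of two with $T\ge m^3$, and put

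$$g=2\log T+1,\qquad \Delta=(m+1)(g+2)+mg,\qquad \kappa=\frac{\Delta+1}{2}.$$

Since $g$ is odd, $\kappa$ is an integer, and $\kappa>2m$. Add $\kappa-t$ isolated vertices to $G$. The graph now has $n=O(m\log m)$ vertices, and the question is whether it has an independent set of size $\kappa$.

A *round* is the following row of $4m+1$ cells:

$$\ast\ \ u_1\ \circ\ v_1\ \ \ast\ \ u_2\ \circ\ v_2\ \ \ast\ \cdots\ \ast\ \ u_m\ \circ\ v_m\ \ \ast$$

The $m+1$ cells $\ast$ are *anchors*, the $m$ cells $\circ$ are *holes*, and the other cells are labelled by vertices. Concatenate $T$ rounds and number the cells from 1. Give each cell $i$ that is not a hole its own *letter* $a_i$. There are $N=(3m+1)T$ letters. The database is built in three steps.

1. For each vertex $v$, create a sequence $S_v$ of length $(4m+1)T^2$. Position $iT$ holds $a_i$, unless cell $i$ is a hole or is labelled $v$. Every remaining position holds a fresh symbol that occurs nowhere else.
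2. Add sequences of length one until $f_0(a)=T^2/2$ for each vertex letter and $f_0(a)=T^2/8$ for each anchor letter.
3. Add sequences of length one, all holding one new symbol, until $F_0=T^4$.

Step 2 is possible because $n+1\le T^2/8$. Step 3 is possible because the total usage before it is $O(mT^3)=o(T^4)$. The construction takes polynomial time. Before compression, a vertex letter costs exactly $g$ bits and an anchor letter exactly $g+2$ bits.

A *path* is a word $P=a_{i_1}\cdots a_{i_\ell}$ with $i_1<\dots<i_\ell$. Its *steps* have lengths $d_j=i_{j+1}-i_j$. Every pattern with two disjoint instances is a path, and a path has at most one instance in each $S_v$. For a path with $h$ anchors, define

$$c(P)=g\ell+2h,\qquad s(P)=h-\sum_j\lfloor\log d_j\rfloor,\qquad V_k(P)=2k\,s(P)-c(P).$$

Thus $c(P)$ is the cost of the letters of $P$ before compression. A step of length $d$ is a gap $dT$ and costs $g+2\lfloor\log d\rfloor$ bits. Every instance of $P$ therefore has gap cost $\gamma(P)=c(P)-g-2s(P)$, so

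$$(k-1)\,c(P)-k\,\gamma(P)=kg+V_k(P). \tag{6.1}$$

**Example 1. (Crossing an edge)** *A path can cross $\ast\ u\circ v\ \ast$ from anchor to anchor with steps $(1,3)$, $(3,1)$, $(1,2,1)$ or $(4)$. The first three choices visit an endpoint and have $\sum\lfloor\log d\rfloor=1$. The last visits neither and has $\sum\lfloor\log d\rfloor=2$. A round has one more anchor than it has edges. So a path that takes every anchor and one endpoint of every edge gains 2 bits per round at each instance, and pays $\Delta$ bits per round in the dictionary. It needs $\kappa$ instances to come out ahead.*

Theorem 1 follows from two lemmas. The first replaces the benefit by $V_k$, and the second relates $V_k$ to the graph.

**Lemma 1.**

*(a) If an encoding with any number of patterns has positive benefit, then one of its patterns is a path $P$ with $V_k(P)>4k$, where $k=k_P\ge2$.*

*(b) An encoding whose only pattern is a path $P$, replaced $k\ge1$ times, has benefit at least $V_k(P)-(k+1)\log(T^4+1)$.*

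*Proof.* (a) Delete every pattern with $k_P\le1$, writing its instance, if any, as single symbols. No usage or gap cost increases, so the benefit stays positive. All remaining patterns are paths.

A letter occurs at most $n$ times in the sequences $S_v$. Hence $k_P\le n$, each letter loses at most $n$ from a usage of at least $T^2/8$, and $|F-T^4|\le nN$. The codeword of a letter therefore grows by at most $O(n/T^2)$ bits. A path has at most $N$ letters and $nN/T^2=o(1)$, so the letters of $P$ now cost at most $c(P)+1$ bits in total. The codeword of $P$ itself has length at least $\log\frac{F}{n+1}\ge3\log T\ge g+5$.

Apply (3.1) to $f_0$ with $q(a)=f(a)/F$, and then use (4.1) and (6.1):

$$\begin{aligned}
0<H(f_0)-L&\le\sum_a\bigl(f_0(a)-f(a)\bigr)\log\frac F{f(a)}-\sum_P\Bigl[(k_P+1)\log\frac F{f(P)}+k_P\gamma(P)\Bigr]\\
&\le\sum_P\Bigl[(k_P-1)\bigl(c(P)+1\bigr)-k_P(g+5)-k_P\gamma(P)\Bigr]\\
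&\le\sum_P\bigl[V_{k_P}(P)-4k_P\bigr].
\end{aligned}$$

Some term of the last sum is positive.

(b) Apply (3.1) to $f$ with $q(a)=f_0(a)/(F_0+1)$ and $q(P)=1/(F_0+1)$. Since $\sum_a f(a)\le F_0$,

$$H(f)\le\sum_a f(a)\log\frac{F_0}{f_0(a)}+F_0\log\Bigl(1+\frac1{F_0}\Bigr)+(k+1)\log(F_0+1).$$

The first term equals $H(f_0)-(k-1)c(P)$ by (4.1), and the second is less than $2\le kg$. Since $L=H(f)+k\gamma(P)$, the claim follows from (6.1). ∎

**Lemma 2.**

*(a) If a path $P$ has $V_k(P)>4k$ for an integer $k\ge1$, then $k\ge\kappa$ and the vertices labelling letters of $P$ cover all edges of $G$.*

*(b) If $I$ is an independent set of $G$, then some path $P$ with $V_\kappa(P)=T$ is matched by every $S_v$ with $v\in I$.*

*Proof.* (a) Cut $P$ into *pieces* at every step of length one between two anchors. Such a step leads from the last cell of a round to the first cell of the next. Since $\log 1=0$, the value $V_k(P)$ is the sum of the values of the pieces.

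Between any two consecutive anchors of a piece $Q$ there is a hole, which $Q$ jumps with a step of length at least two. Mark one such step for each pair of consecutive anchors. Each marked step subtracts at least 1 from $s(Q)$, so $s(Q)\le1$ and $V_k(Q)\le2k$.

The first and last pieces thus contribute at most $4k$, so some other piece $Q$ has $V_k(Q)>0$. As $s(Q)$ is an integer, this forces $s(Q)=1$ and $2k>c(Q)$.

The equality $s(Q)=1$ means that all marked steps have length two or three and all other steps have length one. So $Q$ skips only holes and at most one neighbour of each hole. Being neither first nor last, $Q$ starts at the beginning of a round and stops at the end of a round. It therefore contains all $m+1$ anchors of some round and, within that round, an endpoint of each of the $m$ edges. This proves the covering claim. It also gives $2k>c(Q)\ge\Delta$, that is, $k\ge\kappa$.

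(b) In every round, take all anchors and, for each edge, one endpoint outside $I$. Every $S_v$ with $v\in I$ matches this path. Each edge is crossed with steps $(1,3)$ or $(3,1)$, and the rounds are joined by steps of length one. Hence $s(P)=(m+1)T-mT=T$ and $c(P)=\Delta T$, so $V_\kappa(P)=(2\kappa-\Delta)T=T$. ∎

*Proof of Theorem 1.* Suppose that $G$ has an independent set of size $\kappa$. By Lemmas 2(b) and 1(b), some pattern has benefit at least

$$T-(\kappa+1)\log(T^4+1)=T-O(m\log^2m)\ge T/2>0.$$

Conversely, suppose that a dictionary has positive benefit. By Lemmas 1(a) and 2(a), it contains a path $P$ with at least $\kappa$ instances whose vertex labels cover all edges. The set

$$I(P)=\{v: S_v\text{ matches }P\}$$

then has at least $\kappa$ elements. It is disjoint from the cover, because $S_v$ has no letter labelled $v$. So $I(P)$ is independent, and the decision problem is NP-hard.

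Finally, run an $\alpha$-approximation on the database, and accept if it returns a pattern $P$ for which $I(P)$ is an independent set of size at least $\kappa$. This test takes polynomial time. If $G$ has such a set, the returned pattern has positive benefit and the test succeeds. Otherwise the test cannot succeed. Hence P = NP. ∎

The converse direction allowed any number of patterns, so it also settles the problem of Definition 2.

**Theorem 2.** *The Compressing Sequences Problem is NP-hard. Unless P = NP, no polynomial-time algorithm finds a dictionary of positive benefit whenever one exists.*

*Proof.* If $G$ has an independent set of size $\kappa$, an optimal dictionary has positive benefit. Every dictionary of positive benefit contains a pattern $P$ for which $I(P)$ is an independent set of size at least $\kappa$. Testing each returned pattern therefore decides Independent Set. ∎

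## 7 Conclusions and future work

Under the encoding of [1], it is NP-hard to tell whether patterns can compress a database at all. Inapproximability of the benefit, assuming P ≠ NP, therefore needs no PCP. The hard instances have consecutive timestamps and no repeated symbol within a sequence.

As in [1], the alphabet grows with the input, and the quantity being approximated is the benefit. The reduction does not address fixed alphabets or approximation of the total description length, and both are natural next questions.

## References

[1] H. T. Lam, F. Mörchen, D. Fradkin and T. Calders. Mining compressing sequential patterns. *Statistical Analysis and Data Mining* 7(1):34–52, 2014.

[2] C. Ambühl, M. Mastrolilli and O. Svensson. Inapproximability results for maximum edge biclique, minimum linear arrangement, and sparsest cut. *SIAM J. Computing* 40(2):567–596, 2011.

[3] S. Khot. Ruling out PTAS for graph min-bisection, dense k-subgraph, and bipartite clique. *SIAM J. Computing* 36(4):1025–1071, 2006.

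[4] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103. Plenum, 1972.

[5] J. Vreeken, M. van Leeuwen and A. Siebes. Krimp: mining itemsets that compress. *Data Mining and Knowledge Discovery* 23(1), 2011.

[6] N. Tatti and J. Vreeken. The long and the short of it: summarising event sequences with serial episodes. *KDD*, 2012.

[7] E. Galbrun. The minimum description length principle for pattern mining: a survey. arXiv:2007.14009.

[8] P. Manurangsi. Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581, 2017.

[9] D. Maier. The complexity of some problems on subsequences and supersequences. *J. ACM* 25(2):322–336, 1978.

[10] T. Jiang and M. Li. On the approximation of shortest common supersequences and longest common subsequences. *SIAM J. Computing* 24(5):1122–1139, 1995.

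[11] S. Sahni and T. Gonzalez. P-complete approximation problems. *J. ACM* 23(3):555–565, 1976.

[12] A. R. Ion, R. Mateiu, A. Miclaus and A. Popa. How hard is tokenisation? Algorithms and complexity beyond NP-hardness. arXiv:2611.12348, 2026.

[13] A. Bastan, X. He, A. Pavan and N. V. Vinodchandran. Tokenization: hardness and bicriteria approximation algorithms. arXiv:2611.15074, 2026.
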